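# Limits of Model-free Change Point Detection and Localization after Anti-aliasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing et al. [2024] low-pass filter and downsample a recording before applying their model-free change point method. We determine what any method can recover about a change of shape after this step. The $n$ raw observations are independent and real, and their law changes from $P$ to $Q$. Both laws have all moments and a density component bounded below on an interval, and their moments first differ at order $r\ge3$. Suppose the downsampling factor $k$ satisfies $k\ge n^{\epsilon}$ and $k^{r-1}=o(n)$. Then the minimax localization error after the ideal filter is asymptotic to an explicit constant times $k^{r-1}$, whereas downsampling without a filter allows error $O(k)$. Among linear reductions with leverages at most $1/k$, block averaging is asymptotically optimal, and it improves only the constant. These results come from a local asymptotic normality theorem for projections of product measures, whose information matrix is a multiple of the entrywise $r$th power of the projection.

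## 1 Introduction

Xing et al. [2024] use penalized likelihood to detect and locate a change in the density of independent observations. One attraction of their method is that it responds to changes of shape, such as skewness. To make independence plausible for an EEG recording, they reduce it from 2000Hz to 100Hz with anti-aliasing filters and check the result for autocorrelation (Section S.2 of their supplement). We ask how much a better test or estimator could gain once this reduction has been made.

Suppose the standardized moments of the two laws first differ at order $r\geq3$, by $\Delta$. Under the conditions of Theorem 3, the minimax mean absolute error after ideal filtering is

$$
(4\log 2+o(1))\,\frac{r!\,k^{r-1}}{b_r\Delta^2}\quad\text{raw samples},\qquad b_r=\int_{\mathbb R}\Big(\frac{\sin\pi x}{\pi x}\Big)^r dx .
$$

Here $b_3=3/4$ and $b_4=2/3$. The lower bound holds even when both laws are known, so it applies to every model-free method. It depends on a single moment difference, however far apart the densities are.

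Lower bounds for localization from unfiltered data are well developed. Wang et al. [2020] treat means, Luo et al. [2026] treat higher moments, and Yadav et al. [2026] and Hore and Ramdas [2026] treat general pairs of laws. These bounds measure the information in the raw observations and do not register a filter. Cherpitel et al. [2026] study the loss from downsampling empirically. We know of no earlier minimax result for shape changes after anti-aliasing.

That filtering brings a signal closer to normality goes back to Rosenblatt [1961] and Mallows [1967]. For block averages and normal $P$, our information constant agrees with the one-dimensional entropy expansion of Bobkov et al. [2013]. The outputs of a low-pass filter, however, are in general dependent even when uncorrelated, and their number grows with $n$. Multivariate bounds of Zamir and Feder [1993], Bubeck and Ganguly [2018] and Fathi [2021] control the distance to a normal law from above. Localization requires comparing two laws that are close to each other while both are far from normal. Theorem 2 gives their exact limiting likelihood ratio, for projections of rank up to $n^{1-\epsilon}$, without log-concavity or a Poincaré inequality.

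Our proofs borrow the splitting and integration by parts used by Bally and Caramellino [2016], cumulant expansions in the style of Barbour [1986], and the Bayes estimator method of Ibragimov and Has'minskii [1981].

## 2 Downsampling and Main Results

Let $X=(X_1,\dots,X_n)$ have independent coordinates, with law $P$ for $i\le\tau$ and law $Q$ for $i>\tau$. The following assumption holds throughout.

**Assumption 1.** $P$ and $Q$ have mean 0, variance 1 and finite moments of all orders. Each dominates a positive multiple of Lebesgue measure on some interval. Their moments agree below order $r\ge3$, and $\Delta=\int x^r\,d(Q-P)\ne0$.

Observing a linear reduction $AX$ is equivalent to observing $Y=\Pi X$, where $\Pi$ is the orthogonal projection onto the row space of $A$. We say that $\Pi$ has *spread* $k$ if its leverages satisfy $\max_i\Pi_{ii}\le1/k$. There are two main examples.

- **Ideal filter.** For odd $m$, $\Pi$ projects onto the $m$ lowest discrete Fourier frequencies, and $k=n/m$. Then $\Pi_{ij}=D(i-j)$ with $D(t)=\sin(\pi t/k)/\{n\sin(\pi t/n)\}$. For integer $k$, the retained samples $Y_k,Y_{2k},\dots,Y_n$ determine $Y$ and are exactly uncorrelated.
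- **Block averaging.** Here $k$ divides $n$, and $\Pi$ averages over consecutive blocks of length $k$.

Any reduction with $AA^T\succeq I$ and squared column norms at most $1/k$ also has spread $k$. Lower bounds for the ideal filter persist if the recording is a serially dependent circular moving average of $X$, since circulant matrices commute.

Write $\mathcal L^\tau$ for the law of $Y$, so that $\mathcal L^n$ corresponds to no change. Constants $c,C>0$ do not depend on $n$, $k$, $\Pi$ or $\tau$.

**Theorem 1.** *For every $\Pi$ with spread $k\geq1$ and all $0\le\tau,\tau'\le n$,*

$$
\mathrm{TV}(\mathcal L^\tau,\mathcal L^{\tau'})\le C\Big(\frac{|\tau-\tau'|}{k^{r-1}}\Big)^{1/2}+Cne^{-ck}.
$$

*The last term can be omitted if $P$ and $Q$ are both convolutions with a nondegenerate normal law.*

Le Cam's two-point argument now gives a worst-case error of order at least $\min(k^{r-1},n)$ when $k$ is large and $n\le e^{ck/2}$. With normal measurement noise, no upper bound on $n$ is needed.

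To obtain constants we enlarge the model. Let $P_s=(1-s)P+sQ$. For $w\in[0,1]^n$, let $E_w$ denote expectation when $X_i\sim P_{w_i}$ independently, and let $\mathcal L_w$ be the resulting law of $Y$. A change at $\tau$ corresponds to $w(\tau)_i=1\{i>\tau\}$. Put

$$
\Gamma_{ij}=\frac{\Delta^2}{r!}(\Pi_{ij})^r,\qquad \gamma=\frac{\Delta^2}{r!\,k^{r-1}}.
$$

The Appell polynomials of a random variable $U$ are defined by the formal series $\sum_l A^U_l(x)z^l/l!=e^{zx}/Ee^{zU}$. Let $A_i$ be the polynomial of degree $r$ for $Y_i$, computed under $w=0$. For example, when $r=3$,

$$
A_i(y)=y^3-3\Pi_{ii}y-\sum_j\Pi_{ij}^3\int x^3dP .
$$

For $u\in\mathbb R^n$ define

$$
T(u)=\frac{\Delta}{r!}\sum_iu_iA_i(Y_i),\qquad N_w(u)=T(u)-u^T\Gamma w .
$$

**Theorem 2.** *Let $n\to\infty$ and let $\Pi$ have spread $k\ge n^\epsilon$, with $\epsilon>0$ fixed. Let $w,w+u^1,\dots,w+u^h\in[0,1]^n$, with $h$ fixed. Suppose that $(u^i)^T\Gamma u^j\to\Sigma_{ij}$ and that each $u\in\{u^1,\dots,u^h\}$ satisfies*

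$$
\sum_{i,j}|u_iu_j|\,|\Pi_{ij}|^{r+1}\to0. \tag{1}
$$

*Then under $\mathcal L_w$ the vector $(N_w(u^j))_{j\le h}$ converges in law to $\mathcal N(0,\Sigma)$, and*

$$
\log\frac{d\mathcal L_{w+u^j}}{d\mathcal L_w}=N_w(u^j)-\tfrac12\Sigma_{jj}+o_P(1).
$$

Here the likelihood ratio is the density of the absolutely continuous part. Condition (1) holds whenever $\|u\|^2=o(k^r)$, because the row sums of $(|\Pi_{ij}|^{r+1})$ are at most $k^{-r}$.

The next result gives the smallest sum of testing errors, $1-\mathrm{TV}$, for a change at a specified time.

**Corollary 1.** *Let $\Pi$ have spread $k\ge n^\epsilon$, and put $v=\sum_{i,j>\tau}\Gamma_{ij}$. If $r$ is even, or if $\Pi$ is one of the two main examples, then*

$$
\mathrm{TV}(\mathcal L^\tau,\mathcal L^n)=2\Phi(\sqrt v/2)-1+o(1).
$$

Taking $P$ normal and $\tau=0$ gives sharp central limit theorems. For the uniform law on $[-\sqrt3,\sqrt3]^n$, the formula holds for every projection with spread $n^\epsilon$, with $v=\frac3{50}\sum_{i,j}\Pi_{ij}^4$. For $m\le n^{1-\epsilon}$, it shows with (2) and Lemma 4 that the $m$ lowest Fourier coefficients of a sample from $Q$ are asymptotically normal in total variation exactly when $m=o(n^{(r-2)/(r-1)})$.

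### 2.1 Localization

Fix $p\ge1$ and $\theta\in(0,1/2)$. Define

$$
R_p(\Pi)=\inf_{\widehat\tau}\ \max_{\theta n\le\tau\le(1-\theta)n}E_{w(\tau)}|\widehat\tau(Y)-\tau|^p,
$$

where the estimator may depend on $P$ and $Q$. Let $W$ be a two-sided standard Brownian motion and $\Lambda(x)=e^{W(x)-|x|/2}$. Let $\xi_p$ minimize $d\mapsto\int|d-x|^p\Lambda(x)dx$, and put $c_p=E|\xi_p|^p$. Then $c_2=16\zeta(3)$ [Rubin and Song, 1995], and $c_1=4\log2$ (see Section 4.2).

**Algorithm 1** Localization from Filtered Data

1. Input: $Y$, the exponent $p$, and the first $r$ moments of $P$ and $Q$.
2. For $t=0,\dots,n$, compute $\ell(t)=T(w(t))-\frac12w(t)^T\Gamma w(t)$.
3. Output a minimizer $\widehat\tau$ of $d\mapsto\sum_t|d-t|^pe^{\ell(t)}$.

**Theorem 3.** *Let $k\ge n^\epsilon$ and $n/k^{r-1}\to\infty$.*

*(a) Every sequence of projections with spread $k$ satisfies $\liminf\gamma^pR_p(\Pi)\ge c_p$.*

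*(b) For block averaging, $\gamma^pR_p(\Pi)\to c_p$. For the ideal filter, $\gamma^pR_p(\Pi)\to c_p/b_r^p$. Algorithm 1 attains both limits.*

For comparison, keep every $k$th observation without filtering. A candidate $j$ retained samples from the truth has likelihood at least that of the truth with probability at most $(\int\sqrt{dP\,dQ})^{j}$. Maximum likelihood therefore has mean error $O(k)$. Anti-aliasing costs a factor of order at least $k^{r-2}$.

The density condition cannot simply be dropped. Let $n$ be prime and let $P,Q$ be integer-valued. Every integer relation among the $n$th roots of unity has equal coefficients, so the Fourier coefficients at frequencies 0 and 1 determine $X$. The ideal filter with $m\geq3$ then loses nothing.

### 2.2 Univariate Settings

Table 1 takes $P=\mathcal N(0,1)$. Its first row is Setting 6 of Xing et al. [2024], rescaled so that the two variances agree.

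| $Q$ | $r$ | $\Delta^2$ | Leading term of $R_1$ | At 2000Hz, $k=20$ |
|---|---|---|---|---|
| $(\chi_1^2-1)/\sqrt2$ | 3 | 8 | $(4\log2)k^2$ | 0.55 s |
| Laplace | 4 | 9 | $(16\log2)k^3$ | 44 s |
| Uniform | 4 | 36/25 | $(100\log2)k^3$ | 277 s |

Table 1: Minimax mean absolute error after the ideal filter.

The last column evaluates an asymptotic formula and is not a finite-sample bound. It suggests that the one-second resolution sought by Xing et al. is out of reach for these changes in kurtosis. Our results do not concern changes in mean or variance.

## 3 Additional Lemmas

Tensors carry the Hilbert–Schmidt norm. Put $a_i=\Pi e_i$ and $B_lu=\sum_iu_ia_i^{\otimes l}$. The matrix $B_l^TB_l$ has entries $\Pi_{ij}^l$. We have $|\Pi_{ij}|\le1/k$ and $\sum_j\Pi_{ij}^2\le1/k$. Bounding row sums for $l\ge2$, and using $B_1=\Pi$, gives

$$
\|B_l\|_{\rm op}^2\le k^{1-l}\quad(l\ge1),\qquad 0\preceq\Gamma\preceq\gamma I. \tag{2}
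$$

For a bounded Borel function $f$, let $f^\delta(x)=Ef(\Pi(x+\delta Z))$ with $Z\sim\mathcal N(0,I_n)$. The function $F=f^\delta$ is smooth and depends only on $\Pi x$. Hence $\nabla^lF\in(\operatorname{range}\Pi)^{\otimes l}$ and

$$
\partial_{j_1}\cdots\partial_{j_l}F=\langle a_{j_1}\otimes\cdots\otimes a_{j_l},\nabla^lF\rangle. \tag{3}
$$

**Lemma 1.** *Fix $L\ge1$. There are $c,C>0$ such that the following holds when $k\ge2r$, $n\le e^{ck}$ and $\delta=e^{-ck}$. For all $w$ and $|f|\le1$,*

$$
|E_wf^\delta(X)-E_wf(Y)|\le Cn\delta,\qquad \|E_w\nabla^lf^\delta(X)\|\le C\quad(1\le l\le L).
$$

*The second bound remains true if at most $r$ coordinates are fixed at arbitrary values. If $P,Q$ are convolutions with a nondegenerate normal law, both bounds hold for all $n$ and all $\delta>0$, provided $k\ge 2r$.*

**Lemma 2.** *Let $\nu$ be a finite signed measure and $\lambda$ a probability measure, both with all absolute moments. Let $\sum_l\beta_lz^l$ be the formal quotient $\int e^{zx}d\nu/\int e^{zx}d\lambda$. For each $M\geq1$ there is a finite signed measure $\omega$ such that*

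$$
\int g\,d\nu=\sum_{l<M}\beta_l\int g^{(l)}d\lambda+\int g^{(M)}d\omega
$$

*for all bounded smooth $g$ with bounded derivatives. These coefficients and the total variation of $\omega$ are bounded in terms of $M$ and the absolute moments up to order $M$.*

We use Lemma 2 with $\lambda=P_s$ in two cases. For $\nu=Q-P$, we have $\beta_l=0$ when $l<r$, and $\beta_r=\Delta/r!$. For $\nu(dx)=xP_s(dx)$, we have $\beta_0=0$ and $\beta_1=1$. The bounds are uniform in $s$.

**Lemma 3.** *Let $\Theta=B_ru$, and obtain $\Theta^\circ$ from $\Theta$ by setting entries with a repeated index to zero. Then $\|\Theta-\Theta^\circ\|\le Ck^{-1/2}\|\Theta\|$. Under $E_w$, the variable $N_w(u)$ is centered and, for $q\ge2$,*

$$
\|N_w(u)\|_{L^q}\le C_q(u^T\Gamma u)^{1/2},\qquad
\Big\|N_w(u)-\frac\Delta{r!}\langle\Theta^\circ,X^{\otimes r}\rangle\Big\|_{L^2}\le Ck^{-1/2}\|\Theta\|.
$$

**Lemma 4.** *Let $k\to\infty$ and $n/k\to\infty$. In the two main examples, uniformly over intervals $I,I'\subset\{1,\dots,n\}$,*

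$$
1_I^T\Gamma1_{I'}=\rho_n\gamma|I\cap I'|+O(k^{2-r}),
$$

*where $\rho_n=1$ for block averaging and $\rho_n\to b_r>0$ for the ideal filter.*

## 4 Proof of Theorem 1

We begin with an expansion that is also used for Theorem 2. Let $w,w+u\in[0,1]^n$, and abbreviate $E_{w+su}$ to $E_s$. Fix $M>r$, and let $F=f^\delta$ be as in Lemma 1 with $L=rM$.

Differentiating the product measure in $s$ replaces one factor at a time by $u_i(Q-P)$. Applying Lemma 2 to that factor and using (3), we get

$$
\frac d{ds}E_sF=\sum_{l=r}^{M-1}\langle B_lD_lu,E_s\nabla^lF\rangle+O(\|u\|_1k^{-M/2}). \tag{4}
$$

Here the $D_l$ are bounded diagonal matrices and $D_r=(\Delta/r!)I$. The remainder from coordinate $i$ is

$$
u_i\int\big\langle a_i^{\otimes M},E_s[\nabla^MF\mid X_i=x]\big\rangle\,\omega_i(dx),
$$

which is $O(|u_i|k^{-M/2})$ by Lemma 1.

Now take $w=w(\tau)$, $u=w(\tau')-w(\tau)$ and $M=2r-2$. We may assume $k\ge2r$, $n\le e^{ck}$ and $|\tau-\tau'|\le k^{r-1}$, since otherwise the theorem is trivial for large $C$. By (2) and Lemma 1, the right side of (4) is $O(\{|\tau-\tau'|k^{1-r}\}^{1/2})$. Integrate over $s\in[0,1]$, remove the smoothing at cost $Cn\delta$, and take the supremum over $f$.

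When there is a normal convolution factor, the restriction on $n$ is unnecessary and we let $\delta\to0$. □

### 4.1 Proof of Theorem 2 and Corollary 1

Let $u=\sum_j\lambda_ju^j$ with fixed $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Put $v=u^T\Gamma u$, $\Theta=B_ru$ and

$$
N_s=N_{w+su}(u)=N_0-sv .
$$

Both $v$ and $\|\Theta\|$ are bounded. Fix $M>\max(r,r/\epsilon)$, so that $n^{r/2}k^{-M/2}\to0$. Lemma 1 applies for large $n$, and $n\delta\to0$. The estimates below are uniform in $s\in[0,1]$ and $|f|\le1$.

*Step 1: the derivative.* For $l>r$, condition (1) gives $\|B_lD_lu^j\|\to0$ for every $j$. Hence $\|B_lD_lu\|\to0$, and (4) becomes

$$
\frac d{ds}E_sF=\frac\Delta{r!}\langle\Theta,E_s\nabla^rF\rangle+o(1). \tag{5}
$$

*Step 2: the score.* For distinct $j_1,\dots,j_r$, expand $E_s[X_{j_1}\cdots X_{j_r}F]$ by the second case of Lemma 2 in each of the $r$ coordinates. Every term containing a remainder measure has between $M$ and $rM$ derivatives and at most $r$ fixed coordinates. It is $O(k^{-M/2})$ by (3) and Lemma 1.

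The absolute values of the entries of $\Theta^\circ$ sum to at most $n^{r/2}\|\Theta\|$. Therefore

$$
E_s[F\langle\Theta^\circ,X^{\otimes r}\rangle]
=\sum_{1\le l_1,\dots,l_r<M}\big\langle(B_{l_1}D'_{l_1}\otimes\cdots\otimes B_{l_r}D'_{l_r})\Theta^\circ,\ E_s\nabla^{l_1+\dots+l_r}F\big\rangle+o(1),
$$

where the $D'_l$ are bounded diagonal matrices and $D'_1=I$. By (2) and Lemma 1, a term with some $l_i\ge2$ is $O(k^{-1/2})$. The remaining term is $\langle\Theta^\circ,E_s\nabla^rF\rangle$. Lemma 3 and (5) now give

$$
\frac d{ds}E_sF=E_s[FN_s]+o(1). \tag{6}
$$

*Step 3: integration.* Fix $K>0$ and define the following function of the data:

$$
g_s=f\,1\{|N_0|\le K\}\exp(-sN_0+s^2v/2).
$$

It is bounded by a constant depending on $K$, and $\partial_sg_s=-N_sg_s$. Put $\widetilde Y=\Pi(X+\delta Z)$. We apply (6) to the part of the derivative that falls on the measure, and obtain

$$
\frac d{ds}E_sg_s^\delta(X)=E_s\big[g_s(\widetilde Y)\{N_s(Y)-N_s(\widetilde Y)\}\big]+o(1).
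$$

The polynomials $A_i$ have bounded coefficients, the $Y_i$ have bounded moments, and $|u_i|\le1$. Thus $E_s|N_s(Y)-N_s(\widetilde Y)|\le Cn\delta\to0$.

Integrate in $s$ and remove the smoothing. Then replace $f$ by the bounded function $f1\{|N_0|\le K\}e^{N_0-v/2}$. This yields

$$
\sup_{|f|\le1}\Big|E_1[f;\,|N_0|\le K]-E_0[fe^{N_0-v/2};\,|N_0|\le K]\Big|\to0. \tag{7}
$$

By Lemma 3, $N_0$ is tight under both laws. Taking $u=u^j$ in (7) proves the likelihood expansion.

*Step 4: normality.* Let $V$ be a subsequential limit in law of $(N_w(u^j))_j$ under $\mathcal L_w$. Take $f=1$ in (7), let $n\to\infty$, and then let $K\to\infty$ through continuity points. We obtain

$$
Ee^{\lambda^TV}=e^{\lambda^T\Sigma\lambda/2}
$$

for every $\lambda$ in the simplex. A finite Laplace transform on a set with nonempty interior determines a law, so $V\sim\mathcal N(0,\Sigma)$. □

For Corollary 1, take $w=0$ and $u=w(\tau)$, and pass to a subsequence on which $v$ converges in $[0,\infty]$. If $v\to\infty$, then $T(u)$ has means $0$ and $v$ under the two laws, and variances $O(v)$. Chebyshev's inequality gives $\mathrm{TV}\to1$.

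Suppose instead that $v$ is bounded. For even $r$, the sum in (1) is $O(v/k)$. In the two main examples we pass to a further subsequence on which either $n=O(k)$ or Lemma 4 applies. Either way $\|u\|^2=O(k^{r-1})$, so (1) holds. The conclusion follows from Theorem 2 and the identity $\mathrm{TV}=E_0(1-d\mathcal L^\tau/d\mathcal L^n)_+$. □

### 4.2 Proof of Theorem 3

*Lower bounds.* Fix a finite grid $\mathcal X=\eta\mathbb Z\cap[-K,K]$. Put $\tau_x=\lfloor n/2\rfloor+\lfloor x/\gamma\rfloor$ and $u^x=w(\tau_x)-w(\tau_0)$. These change points are admissible for large $n$. Also $\|u^x\|^2=O(k^{r-1})$, so (1) holds.

Every subsequence has a further subsequence on which $(u^x)^T\Gamma u^y\to\Sigma_{xy}$. By (2), $\Sigma\preceq\Sigma^W$, where $\Sigma^W_{xy}=E[W(x)W(y)]$. Under the uniform prior on the grid, the Bayes risk multiplied by $\gamma^p$ is at least

$$
E_{w(\tau_0)}\min_d\frac1{|\mathcal X|}\sum_{x\in\mathcal X}|d-\gamma(\tau_x-\tau_0)|^p\,\frac{d\mathcal L^{\tau_x}}{d\mathcal L^{\tau_0}}.
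$$

By Theorem 2 and the portmanteau theorem, the lower limit is at least the Bayes risk in a Gaussian shift experiment whose mean vectors have Gram matrix $\Sigma$.

Since $\Sigma\preceq\Sigma^W$, a linear contraction maps mean vectors with Gram matrix $\Sigma^W$ to these mean vectors. Applying it and adding independent normal noise simulates the experiment with $\Sigma$ from the one with $\Sigma^W$. The Bayes risk is therefore at least the one for $\Sigma^W$.

In the latter experiment, the error of the Bayes rule at $x$ is distributed as the minimizer of

$$
d\mapsto\sum_{y\in\mathcal X-x}|d-y|^p\Lambda(y).
$$

The paths of $\Lambda$ are continuous, positive and exponentially decaying. Hence this minimizer tends almost surely to $\xi_p$ as $\eta\to0$ and $K-|x|\to\infty$. The proportion of grid points with $|x|\le K-\sqrt K$ tends to one, so Fatou's lemma proves (a).

In the two main examples, replace $\gamma$ by $\gamma_n=\rho_n\gamma$. Lemma 4 then gives $\Sigma=\Sigma^W$, which proves the lower bounds in (b).

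*Upper bounds.* Take any admissible sequence $\tau$. For $x=\gamma_n(t-\tau)$, put $N(x)=N_{w(\tau)}(w(t)-w(\tau))$, and interpolate linearly. Lemma 4 gives, uniformly in $t$,

$$
\ell(t)-\ell(\tau)=N(x)-|x|/2+o(1).
$$

By Theorem 2 and Lemma 4, the finite-dimensional laws of $N$ converge to those of $W$. Lemma 3 and (2) give $\|N(x)-N(y)\|_{L^q}\le C_q|x-y|^{1/2}$. For $q>2$, Kolmogorov's criterion yields convergence in law on compact sets and, by scaling,

$$
\Big\|\sup_{|x|\le2^j}|N(x)|\Big\|_{L^q}\le C_q2^{j/2}.
$$

Summing over dyadic ranges shows that $S=\sup_x|N(x)|/(1+|x|^{3/4})$ is bounded in every $L^q$.

Normalize the weights $e^{\ell(t)}$ to sum to one. Bounding their sum below by the terms with $|x|\le1$, we find that the weight at $x$ is at most

$$
C\gamma_n\exp\{S(3+|x|^{3/4})-|x|/2\}.
$$

For $|x|\ge(1+16S)^4$, this is at most $C\gamma_ne^{-|x|/4}$. The tails are thus negligible, and the rescaled convex criterion of Algorithm 1 converges in law to $\int|d-x|^p\Lambda(x)dx/\int\Lambda$. The limit has a unique minimizer, so $\gamma_n(\widehat\tau-\tau)\to\xi_p$ in law.

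By Minkowski's inequality, $\gamma_n|\widehat\tau-\tau|$ is at most twice the $L^p$ norm of $x$ under the weights. It is therefore at most $C(1+S)^4$. Uniform integrability gives $\gamma_n^pE|\widehat\tau-\tau|^p\to c_p$. □

For completeness we evaluate $c_1$. Let $U_-$ and $U_+$ be the integrals of $\Lambda$ over the two half-lines. Girsanov's theorem and translation equivariance give $\Pr(\xi_1>x)=E[\Lambda(-x);\,U_-<U_+]$. Integrating over $x>0$ and using symmetry, $c_1=E\min(U_-,U_+)$. The variables $2/U_\pm$ are independent standard exponentials [Dufresne, 1990], so

$$
c_1=4\int_0^\infty\frac{e^{-x}-e^{-2x}}x\,dx=4\log2 .
$$

This agrees with the simulations of Chan [2023].

### 4.3 Proof for Lemmas 1 and 2

*Proof of Lemma 1.* Let $\psi$ be a sufficiently narrow rescaling of the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. For $l\ge1$, the function $\psi^{(l)}/\psi$ is centered and square integrable under $\psi$.

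Each $P_s$ dominates $P/2$ or $Q/2$. Hence there is $\eta\in(0,1)$ such that each $P_s$ dominates $\eta$ times a translate of $\psi$. Generate every coordinate that is not fixed by drawing it from this translate with probability $\eta$, and from the remaining law otherwise. Let $G$ be the set of coordinates drawn in the first way.

On the range of $\Pi$, the matrix $\sum_{j\in G}a_ja_j^T$ has expectation at least $\eta(1-r/k)I\succeq(\eta/2)I$. We use the matrix Chernoff bound [Tropp, 2012, Theorem 1.1]: for a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose expectation has least eigenvalue $\mu$, the least eigenvalue is at most $\mu/2$ with probability at most $ne^{-\mu/(8R)}$. Thus, outside an event of probability at most $ne^{-\eta k/16}$,

$$
\sum_{j\in G}y_j^2\ge\frac\eta4\|y\|^2\qquad\text{for all }y\in\operatorname{range}\Pi. \tag{8}
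$$

Condition on a set $G$ satisfying (8) and on the coordinates outside $G$. Let $U$ be the conditional mean of $\nabla^lf^\delta(X)$. Applying (8) in each tensor index gives

$$
\|U\|^2\le(4/\eta)^l\sum_{j\in G^l}U_j^2 .
$$

Let $\alpha$ record the multiplicities in the tuple $j$. Integration by parts gives $U_j=\pm E[f^\delta\Psi_\alpha]$, where $\Psi_\alpha$ is the product of the factors $\psi^{(\alpha_i)}/\psi$ at the recentered coordinates.

Group the multi-indices by their ordered list of nonzero entries. There are at most $2^{l-1}$ groups. Within a group the supports are distinct, so the $\Psi_\alpha$ are orthogonal, and their norms are bounded. Each $\alpha$ arises from at most $l!$ tuples. Bessel's inequality gives $\|U\|\le C$.

When (8) fails we use $\|\nabla^lf^\delta\|\le\sqrt{l!}\,\delta^{-l}$, which is Bessel's inequality for Hermite polynomials. With $c=\eta/\{16(L+1)\}$, this event contributes at most $\sqrt{l!}\,n\delta^{L+1-l}\le\sqrt{l!}$. This proves the second bound.

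For the first bound, note that (8) implies, by duality, that $\delta\Pi Z=\Pi z$ for some $z$ supported on $G$ with $\|z\|\le2\eta^{-1/2}\delta\|Z\|$. Translating a product of copies of $\psi$ by $z$ changes it in $L^1$ by at most $\|z\|\,\|\psi'/\psi\|_{L^2(\psi)}$. The total smoothing error is therefore at most $C\delta\sqrt n+2ne^{-\eta k/16}\le Cn\delta$.

With a normal convolution factor, take $\psi$ to be its density, condition on the other summands, and let $G$ contain all coordinates that are not fixed. Then (8) always holds, with $1/2$ in place of $\eta/4$, and the same proof needs no restriction on $n$ or $\delta$. □

*Proof of Lemma 2.* By the definition of the $\beta_l$, the functional

$$
g\mapsto\int g\,d\nu-\sum_{l<M}\beta_l\int g^{(l)}d\lambda
$$

vanishes on polynomials of degree below $M$. We may therefore subtract from $g$ its Taylor polynomial of degree $M-1$ at zero. The $l$th derivative of what remains is

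$$
\int_0^x\frac{(x-y)^{M-l-1}}{(M-l-1)!}\,g^{(M)}(y)\,dy .
$$

The kernel has absolute integral $|x|^{M-l}/(M-l)!$. Fubini's theorem gives $\omega$ and the bound on its total variation. Each $\beta_l$ is a polynomial in the moments up to order $l$. □

### 4.4 Proof for Lemmas 3 and 4

*Proof of Lemma 3.* The entries of $\Theta$ whose first two indices agree form the tensor $(B_2^T\otimes I)\Theta$. Symmetry and (2) give

$$
\|\Theta-\Theta^\circ\|^2\le\binom r2k^{-1}\|\Theta\|^2 .
$$

The cumulants of $Y_i$ below order $r$ do not depend on $w$. Its $r$th cumulant exceeds its value at $w=0$ by $\Delta\sum_j\Pi_{ij}^rw_j$. Under $w$, its Appell polynomial of degree $r$ is therefore $A_i-\Delta\sum_j\Pi_{ij}^rw_j$. Factoring the generating series over the independent $X_j$, we obtain

$$
N_w(u)=\frac\Delta{r!}\sum_{j_1,\dots,j_r}\Theta_{j_1\dots j_r}H_{\alpha(j)},\qquad H_\alpha=\prod_iA^{X_i}_{\alpha_i}(X_i),
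$$

where $\alpha(j)$ records multiplicities. Every factor of positive degree is centered. For distinct indices, $H_{\alpha(j)}=X_{j_1}\cdots X_{j_r}$.

We claim that $\|\sum_{|\alpha|=l}c_\alpha H_\alpha\|_{L^q}^2\le C\sum c_\alpha^2$ for $l\le r$ and any coefficients. The case $l=0$ is trivial. For $l\ge1$, grouping by the largest index in the support of $\alpha$ gives martingale differences

$$
d_i=\sum_{b=1}^lA_b^{X_i}(X_i)R_{i,b},
$$

where $R_{i,b}$ is a sum of the same kind, of degree $l-b$, in the earlier variables. Burkholder's inequality, Minkowski's inequality and independence give

$$
\Big\|\sum_i d_i\Big\|_{L^q}^2\le C\sum_{i,b}\|R_{i,b}\|_{L^q}^2,
$$

and induction proves the claim. Apply it to $\Theta$ and to $\Theta-\Theta^\circ$, noting that $\|\Theta\|^2=r!\,u^T\Gamma u/\Delta^2$. □

*Proof of Lemma 4.* For block averaging, the sum $\sum_{i\in I,j\in I'}\Pi_{ij}^r$ differs from $k^{1-r}|I\cap I'|$ only through blocks containing an endpoint of $I$ or $I'$. Each such block contributes an error of at most $k^{2-r}$.

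For the ideal filter, the sum equals $\sum_{-n/2<t\le n/2}D(t)^r|I\cap(I'+t)|$, with translation modulo $n$. The cardinality differs from $|I\cap I'|$ by at most $|t|$. Since $|D(t)|\le\min\{1/k,1/(2|t|)\}$ and $r\ge3$,

$$
\sum_t|t|\,|D(t)|^r=O(k^{2-r}).
$$

Finally, $\rho_n=k^{-1}\sum_t\{kD(t)\}^r\to b_r$ by dominated convergence. The limit is positive because it is the density at zero of a sum of $r$ independent uniform variables on $[-1/2,1/2]$. □
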